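# On the Last Iterate of Projected Temporal Difference Learning With Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian, Paschalidis and Olshevsky showed that Neural Temporal Difference (TD) Learning, projected onto a ball of fixed radius, has time-averaged error $O(\epsilon)+\tilde O(1/\sqrt m)$, where $\epsilon$ is the approximation error and $m$ is the width. We determine how far this guarantee can be improved if it is to hold for the last iterate. Uniformly over the discount factor, the worst-case error floor of the last iterate is
$$\epsilon^2+\epsilon^{1/2}m^{-1/4}+m^{-1/2},$$
up to a factor $m^{o(1)}$. The upper bound holds at any fixed depth and needs no eigenvalue assumption. The lower bound is a GELU network with Gaussian initialization in which the projection causes bursts of error forever, even when $\epsilon=0$. We also show that with step-size $T^{-1/2}$ the last iterate converges at rate $T^{-1/4}$, and that this is sharp up to a factor $\sqrt{\log T}$.

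## 1 Introduction

TD learning (Sutton, 1988) estimates the value function of a policy from observed transitions. It converges with linear approximation and can diverge with nonlinear approximation (Tsitsiklis & Van Roy, 1997). Wide networks are nearly linear close to their initialization, and Cai et al. (2019), Xu & Gu (2020) and Cayci et al. (2021) used this to prove finite-time guarantees for Neural TD.

Tian et al. (2023) treated networks of any depth, projected onto a ball whose radius does not shrink with the width. They measure error by a quadratic form $\mathcal N$ introduced by Ollivier (2018), for which linear TD is a gradient splitting (Liu & Olshevsky, 2021). Their error floor $O(\epsilon)+\tilde O(1/\sqrt m)$ involves no eigenvalue of the features, and its constants remain bounded as the discount factor $\gamma$ tends to one. It applies to the error averaged over the run. In practice one usually keeps the final network.

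The last-iterate guarantees we know of are not uniform in this way. Ke et al. (2024) obtain a width term $\tilde O(m^{-1/2})/((1-\gamma)\lambda_0)$, where $\lambda_0$ is a lower bound on the smallest nonzero eigenvalue of the tangent feature covariance. Agazzi & Lu (2021) require a problem-dependent scaling. For linear TD, the last-iterate rates of Li et al. (2026) depend on an eigenvalue, while the eigenvalue-free bounds of Lee & Orabona (2025) use averaging. Results for nonexpansive stochastic approximation (Tamizholi et al., 2026) do not apply, since the update of a finite network need not be nonexpansive.

In convex stochastic gradient descent, passing from the average to the last iterate costs a logarithm (Shamir & Zhang, 2013). In this paper we show that for projected Neural TD it costs a square root, in both the width and the number of steps. We prove a last-iterate floor that is at most the expression of Tian et al., and we construct examples that match it. In particular, the exponent in $1/\sqrt m$ cannot be improved for the last iterate.

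The closest earlier separation is that of Golowich et al. (2020), who found a square-root gap between last and averaged iterates in convex-concave problems. Their gap concerns the speed of convergence. Ours persists after arbitrarily long training.

## 2 Preliminaries

### 2.1 Markov Decision Processes

The policy is fixed. A *problem* consists of a finite set $S$ of vectors of norm at most one, an irreducible aperiodic transition matrix $P$ with stationary distribution $\mu$, rewards $r:S\to\mathbb R$, and a discount factor $\gamma\in(0,1)$. Its value function is the solution of $V^*=r+\gamma PV^*$.

Transitions $(s,s')$ are sampled i.i.d., with $s\sim\mu$ and $s'\sim P(\cdot|s)$. The noise level $\varsigma$ is defined by
$$\varsigma^2=\mathbb E\,[r(s)+\gamma V^*(s')-V^*(s)]^2 .$$
It is at most $2\max_s|r(s)|/(1-\gamma)$.

### 2.2 $D$-norm and Dirichlet Norm

Let $\langle f,f'\rangle_D=\sum_s\mu(s)f(s)f'(s)$ and $\|f\|_{\rm Dir}^2=\frac12\mathbb E[f(s')-f(s)]^2$. Errors are measured by
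$$\mathcal N(f)=(1-\gamma)\|f\|_D^2+\gamma\|f\|_{\rm Dir}^2 ,$$
whose square root is a norm.

### 2.3 Neural Network Based Approximation

Let $V(s,\theta)$ be the output of the network and $V(\theta)$ the vector of outputs on $S$. Let $\Theta$ be the ball of radius $\omega$ around the initial point $\theta_0$. A problem is *$\epsilon$-approximable* if some $\hat\theta_*\in\Theta$ satisfies $\max_s|V(s,\hat\theta_*)-V^*(s)|\le\epsilon$. The upper bound uses only the following property of the network.

**Assumption 2.1.** For every $s$, the gradient $\nabla_\theta V(s,\cdot)$ is bounded by $L$ and is $H$-Lipschitz on $\Theta$, with $H\le1$.

For smooth networks of fixed depth at Gaussian initialization, this holds with high probability with $L=O(1)$ and $H=\tilde O(m^{-1/2})$. See Theorem 3.2 of Liu et al. (2020) and Lemmas A.10 and A.11 of Tian et al.

The lower bounds use one hidden layer, normalized as in Appendix B of Tian et al.:
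$$V(s,\theta)=\frac1{\sqrt m}\sum_{r=1}^m b_r\,\sigma(\theta^r\cdot s),\qquad\theta^r\in\mathbb R^d. \tag{1}$$
Here $H=\|\sigma''\|_\infty/\sqrt m$.

**Assumption 2.2.** The network is (1) with $m$ even. The activation is $C^3$, has bounded first and second derivatives, and satisfies $\sigma(0)=0\ne\sigma'(0)$. Either all $b_r=1$, or $\sigma$ is odd and the $b_r\in\{\pm1\}$ are arbitrary. The singular values of the initial $m\times d$ weight matrix are within $2\sqrt m$ of $\sqrt d$.

For i.i.d. $N(0,1)$ weights and $d\ge m$, the last condition holds with probability at least $1-2e^{-m/2}$ (Davidson & Szarek, 2001).

### 2.4 Neural TD

With a fresh transition at each step, projected Neural TD performs
$$\theta_{t+1}=\mathbf{Proj}_\Theta\big(\theta_t+\alpha g(\theta_t)\big),\qquad g(\theta)=\delta(\theta)\nabla_\theta V(s,\theta),$$
where $\delta(\theta)=r(s)+\gamma V(s',\theta)-V(s,\theta)$. We write $\bar g(\theta)=\mathbb E g(\theta)$ and $N(\theta)=\mathcal N(V(\theta)-V^*)$.

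The *last-iterate floor* of a problem is the error that neither small steps nor long training can remove:
$$\limsup_{\tau\to\infty}\ \limsup_{\alpha\to0}\ \mathbb E\,N(\theta_{\lfloor\tau/\alpha\rfloor}).$$

## 3 Our Main Results

**Theorem 3.1.** *Suppose Assumption 2.1 holds, the problem is $\epsilon$-approximable with $\epsilon\le1$, and $\alpha\le\min\{1,1/(2L^2)\}$. Then for every $T\ge1$,*
$$\mathbb E\,N(\theta_T)\le C\Big(\epsilon^2+\sqrt{\epsilon H}+H+\frac1{\sqrt{\alpha T}}+(1+\varsigma)\sqrt\alpha\Big),$$
*where $C$ depends only on $L$ and $\omega$. In particular, if $H=\tilde O(m^{-1/2})$ and $\alpha=T^{-1/2}$, then*
$$\mathbb E\,N(\theta_T)\le O(\epsilon^2)+\tilde O\big(\epsilon^{1/2}m^{-1/4}+m^{-1/2}\big)+O\big((1+\varsigma)T^{-1/4}\big).$$

The term $\epsilon^2$ is necessary. With the single state $s=0$, reward $\epsilon/2$ and $\gamma=1/2$, every network in Assumption 2.2 has error $\epsilon^2/2$. Our principal result is that the other two terms of the floor are necessary too.

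**Theorem 3.2.** *Suppose Assumption 2.2 holds and $\sigma'(\xi)=0\ne\sigma''(\xi)$ for some $\xi$, as is true of GELU, SiLU and sine. For every $\eta>0$ there is $C=C(\sigma,\omega,\eta)$ with the following property. Let $m\ge C$, $d\ge Cm$ and $\epsilon\in[0,1]$, and put*
$$\Xi=m^{-\eta}\big(\epsilon^{1/2}m^{-1/4}+m^{-1/2}\big).$$
*There is an $\epsilon$-approximable problem with $|r|\le1$, $\varsigma\le1$ and $\gamma=1-m^{-2}$ such that:*

*(a) Its last-iterate floor is at least $\Xi$.*

*(b) If $\alpha=T^{-1/2}$, then with probability tending to one as $T\to\infty$, every stretch of $Cm\sqrt T$ consecutive iterates among the first $T$ contains one with $N(\theta_t)\ge\Xi$.*

The same holds for tanh if rewards of size $O(\sqrt m)$ are allowed (Remark B.1). The next theorem shows that the rate in Theorem 3.1 is sharp, however wide the network is.

**Theorem 3.3.** *Suppose Assumption 2.2 holds. There are $c,C>0$, depending only on $\sigma$ and $\omega$, with the following property. Let $\alpha\le c$, $\tau=\alpha T\ge C$, $m\ge C\tau$, $d\ge Cm$ and $1-\gamma\le c/\tau$. Then some problem with zero rewards and $\epsilon=0$ has*
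$$\mathbb E\,N(\theta_T)\ge\frac{c}{\sqrt{\tau\log\tau}} .$$
*In particular, if $\alpha=T^{-1/2}$, the error is $\Omega(T^{-1/4}/\sqrt{\log T})$.*

This covers tanh, and also $\sigma(z)=z$, which is projected linear TD.

We now compare these results with the bound of Tian et al. Since $2\epsilon^{1/2}m^{-1/4}\le\epsilon+m^{-1/2}$, their floor $O(\epsilon)+\tilde O(m^{-1/2})$ is valid for the last iterate. Neither exponent can then be raised while keeping the other. Indeed, suppose $O(\epsilon^a)+\tilde O(m^{-b})$ is a valid last-iterate floor. Theorem 3.2 with $\epsilon=0$ gives $b\le1/2$. If $b=1/2$, taking $\epsilon=m^{-1/(2a)}$ gives $a\le1$.

Time averaging hides these bursts: by Lemma A.3, the floor of the averaged error is $O(\epsilon^2+H^2)$. The bursts also require non-reversibility. For a reversible chain the small-step limit is projected gradient flow on $N/2$ (Ollivier, 2018), so the final error is at most the average error.

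## 4 Distinguishing Features of Our Analysis

This section is informal. The proofs are in the appendices.

Gradient splitting bounds the error by the rate at which the squared distance to a solution decreases. To control that rate at time $T$, we first find an earlier time at which the algorithm moves slowly, and then show that it cannot speed up. This is the strategy of Golowich et al. (2020). Here the iterates are noisy and the update is not monotone, so we compare the *laws* of two time-shifted runs. We control their random expansion with the lemma of Khas'minskii (1959).

The lower bounds start from the fact, used in the spiral example of Tsitsiklis & Van Roy (1997), that a directed cycle of states makes TD rotate. On a long cycle, rotation at frequency $\Omega$ produces an error of only $\Omega^2$. When a rotating trajectory hits the boundary of $\Theta$, however, the projection pulls *every* coordinate toward $\theta_0$. A coordinate that had already converged, and that relaxes at rate $\Omega$, then contributes an error of order up to $\Omega$. This is where the square root comes from.

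Two more ingredients make this recur forever. First, the curvature of the network sustains the rotation, by turning each rotating plane into a van der Pol oscillator. This works up to $\Omega^2\approx\epsilon m^{-1/2}+m^{-1}$. Second, contacts with the boundary must be rare, since frequent contacts would each be gentle. We use several oscillators whose frequencies are spaced like the hands of a clock, so that the boundary is reached only when all the hands align.

Our reduction to low dimension uses the familiar fact that identical neurons remain identical (see Fukumizu & Amari, 2000). The oscillators are analyzed by classical averaging, and the noise by the ODE method (Kushner & Yin, 2003).

## 5 Conclusions

Under i.i.d. sampling, the worst-case last-iterate floor of projected Neural TD is $\epsilon^2+\epsilon^{1/2}m^{-1/4}+m^{-1/2}$, up to $m^{o(1)}$. With bounded $\varsigma$ and step-size $T^{-1/2}$, the rate is $T^{-1/4}$, up to $\sqrt{\log T}$.

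The lower bounds concern guarantees that are uniform over problems and discount factors. They take $\gamma$ close to one, and they choose the states after the initialization so that all neurons respond identically. We have not determined the floor for a fixed $\gamma$, or for states chosen independently of the initialization.

## References

- A. Agazzi and J. Lu. Temporal-difference learning with nonlinear function approximation: lazy training and mean field regimes. MSML, 2021.
- H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.
- Q. Cai, Z. Yang, J. D. Lee and Z. Wang. Neural temporal-difference learning converges to global optima. NeurIPS, 2019.
- S. Cayci, S. Satpathi, N. He and R. Srikant. Sample complexity and overparameterization bounds for temporal difference learning with neural network approximation. arXiv:2103.01391, 2021.
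- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 2000.
- N. Golowich, S. Pattathil, C. Daskalakis and A. Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. COLT, 2020.
- Z. Ke, Z. Wen and J. Zhang. An improved finite-time analysis of temporal difference learning with deep neural networks. ICML, 2024.
- R. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory Probab. Appl.*, 1959.
- H. Kushner and G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.
- W.-C. Lee and F. Orabona. A robust $\tilde O(1/\sqrt T)$ rate for unprojected TD learning with linear function approximation. arXiv:2506.01052, 2025.
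- Y. Li, M. Schmidt, R. Babanezhad and S. Vaswani. Towards parameter-free temporal difference learning. arXiv:2603.02577, 2026.
- C. Liu, L. Zhu and M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. NeurIPS, 2020.
- R. Liu and A. Olshevsky. Temporal difference learning as gradient splitting. ICML, 2021.
- Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.
- O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. ICML, 2013.
- R. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 1988.
- R. Tamizholi, S. Chandak and R. Singh. Optimal last-iterate bounds for nonexpansive stochastic approximation. arXiv:2611.13846, 2026.
- H. Tian, I. Ch. Paschalidis and A. Olshevsky. On the performance of temporal difference learning with neural networks. ICLR, 2023. arXiv:2312.05397.
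- J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 1997.
- P. Xu and Q. Gu. A finite-time analysis of Q-learning with neural network function approximation. ICML, 2020.

## A Proof of the Upper Bound

### A.1 Useful Lemmas

In this appendix, constants depend only on $L$ and $\omega$, and $\mathbb E_t$ conditions on the first $t$ samples. Put
$$\rho=\epsilon+H,\qquad\beta=H\rho+\alpha(1+\varsigma^2),\qquad N(\theta,\theta')=\mathcal N(V(\theta)-V(\theta')).$$
The identity in the first lemma is the one behind gradient splitting.

**Lemma A.1.** *For every $f$, we have $\mathcal N(f)=\langle f,(I-\gamma P)f\rangle_D\le2\|f\|_D^2$ and*
$$\|(I-\gamma P)f\|_D^2\le\mathbb E[f(s)-\gamma f(s')]^2\le2\mathcal N(f).$$

*Proof.* Stationarity gives $\|f\|_{\rm Dir}^2=\|f\|_D^2-\langle f,Pf\rangle_D$ and $\|Pf\|_D\le\|f\|_D$, which prove the first claim. In the display, the left inequality is Jensen's. The middle expression equals $2\mathcal N(f)-(1-\gamma^2)\|f\|_D^2$. ∎

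It follows that on $\Theta$ we have $N(\theta)\le2(2L\omega+\epsilon)^2\le C$ and $\mathbb E\,\delta(\theta)^2\le2\varsigma^2+4N(\theta)\le C(1+\varsigma^2)$. The next lemma compares the updates at two points.

**Lemma A.2.** *Let $\theta,\theta'\in\Theta$ and $\Delta=\theta-\theta'$. With a common sample,*
$$\langle\Delta,\bar g(\theta)-\bar g(\theta')\rangle\le-N(\theta,\theta')+H\|\Delta\|^2\big(\sqrt{N(\theta)}+\sqrt{N(\theta')}\big), \tag{2}$$
$$\mathbb E\|g(\theta)-g(\theta')\|^2\le4L^2N(\theta,\theta')+C(1+\varsigma^2)H^2\|\Delta\|^2, \tag{3}$$
$$\|\bar g(\theta)-\bar g(\theta')\|\le L\sqrt{2N(\theta,\theta')}+H\|\Delta\|\sqrt{2N(\theta')}. \tag{4}$$

*Proof.* Let $u=V(\theta)-V^*$ and $u'=V(\theta')-V^*$. The Bellman equation gives
$$\langle\Delta,\bar g(\theta)\rangle=-\langle\nabla V(\theta)\Delta,(I-\gamma P)u\rangle_D,$$
and likewise at $\theta'$. Both $\nabla V(\theta)\Delta$ and $\nabla V(\theta')\Delta$ differ from $u-u'$ by at most $H\|\Delta\|^2/2$ in each entry. Subtracting and using Lemma A.1 proves (2).

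Next, write
$$g(\theta)-g(\theta')=(\delta(\theta)-\delta(\theta'))\nabla V(s,\theta)+\delta(\theta')\big(\nabla V(s,\theta)-\nabla V(s,\theta')\big).$$
Lemma A.1 gives $\mathbb E(\delta(\theta)-\delta(\theta'))^2\le2N(\theta,\theta')$, which proves (3). For (4), first average over $s'$, using $\mathbb E[\delta(\theta')|s]=-((I-\gamma P)u')(s)$, and apply Lemma A.1 again. ∎

We measure progress toward a stationary point of the projected dynamics. By Brouwer's theorem, $\theta\mapsto\mathbf{Proj}_\Theta(\theta+\bar g(\theta))$ has a fixed point $\theta^\dagger$. It satisfies
$$G(\theta):=\langle\bar g(\theta^\dagger),\theta^\dagger-\theta\rangle\ge0\qquad\text{for all }\theta\in\Theta.$$
Define $\mathcal E(\theta)=N(\theta,\theta^\dagger)+G(\theta)$.

**Lemma A.3.** *On $\Theta$ we have $\sqrt{N(\theta)}\le\sqrt{\mathcal E(\theta)}+C\rho$. For a run started anywhere in $\Theta$,*
$$\mathbb E_t\|\theta_{t+1}-\theta^\dagger\|^2\le\|\theta_t-\theta^\dagger\|^2-\alpha\mathcal E(\theta_t)+C\alpha\beta. \tag{5}$$

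*Proof.* The vector $\nabla V(\theta^\dagger)(\theta^\dagger-\hat\theta_*)$ differs from $V(\theta^\dagger)-V^*$ by at most $C\rho$ in each entry. Hence
$$0\le G(\hat\theta_*)\le-N(\theta^\dagger)+C\rho\sqrt{N(\theta^\dagger)}.$$
So $N(\theta^\dagger)\le C\rho^2$, and the triangle inequality gives the first claim. Now (2) yields
$$\langle\theta-\theta^\dagger,\bar g(\theta)\rangle\le-\mathcal E(\theta)+CH\big(\sqrt{\mathcal E(\theta)}+\rho\big)\le-\tfrac12\mathcal E(\theta)+CH\rho .$$
The projection is nonexpansive and $\mathbb E\|g\|^2\le C(1+\varsigma^2)$, so (5) follows by expanding the square. ∎

Let $\ell=\lceil1/\alpha\rceil$, so that $1\le\alpha\ell\le2$, and let $e_t=\mathbb E\,\mathcal E(\theta_t)$. The algorithm moves slowly when $e_t$ is small.

**Lemma A.4.** *If $t\le t'\le t+\ell$, then*
$$\mathbb E\|\theta_{t'}-\theta_t\|^2\le C\Big(e_t+\alpha\sum_{i=t}^{t'-1}e_i+\beta\Big).$$

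*Proof.* We have $\langle\theta_i-\theta_t,\bar g(\theta^\dagger)\rangle=G(\theta_t)-G(\theta_i)\le\mathcal E(\theta_t)$. By (4),
$$2\langle\theta_i-\theta_t,\bar g(\theta_i)-\bar g(\theta^\dagger)\rangle\le\|\theta_i-\theta_t\|^2+C(\mathcal E(\theta_i)+\beta).$$
Since $\theta_t\in\Theta$, the quantities $d_i=\mathbb E\|\theta_i-\theta_t\|^2$ therefore satisfy
$$d_{i+1}\le(1+\alpha)d_i+C\alpha(e_t+e_i+\beta).$$
Iterate from $d_t=0$ and use $(1+\alpha)^\ell\le\exp(2)$. ∎

The last lemma keeps two runs close for a long time.

**Lemma A.5.** *There is $c_0\in(0,1]$ such that, if $\alpha n\le c_0/\beta$, two runs started at $\theta,\theta'\in\Theta$ with the same samples satisfy $\mathbb E\|\theta_n-\theta_n'\|\le\sqrt2\,\|\theta-\theta'\|$.*

*Proof.* Let $\Delta_t=\theta_t-\theta'_t$. By (2), (3), Lemma A.3 and $\alpha\le1/(2L^2)$,
$$\mathbb E_t\|\Delta_{t+1}\|^2\le(1+a_t)\|\Delta_t\|^2,\qquad a_t=C\alpha\Big(H\sqrt{\mathcal E(\theta_t)}+H\sqrt{\mathcal E(\theta'_t)}+\beta\Big).$$
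Summing (5) gives $\alpha\,\mathbb E_t\sum_{i=t}^{n-1}\mathcal E(\theta_i)\le C$, and likewise for the second run. By Cauchy–Schwarz and $H^2\le\beta$,
$$\mathbb E_t\sum_{i=t}^{n-1}a_i\le C\big(H\sqrt{\alpha n}+\alpha n\beta\big)\le C\sqrt{c_0}\le\tfrac12$$
when $c_0$ is small. Backward induction on $t$ in the identity
$$\prod_{i=t}^{n-1}(1+a_i)=1+\sum_{i=t}^{n-1}a_i\prod_{j=i+1}^{n-1}(1+a_j)$$
shows that $\mathbb E_t\prod_{i=t}^{n-1}(1+a_i)\le2$. This is Khas'minskii's argument.

Put $\Pi_t=\prod_{i<t}(1+a_i)$. Then $\|\Delta_t\|^2/\Pi_t$ is a supermartingale, so
$$(\mathbb E\|\Delta_n\|)^2\le\mathbb E\big[\|\Delta_n\|^2/\Pi_n\big]\,\mathbb E\,\Pi_n\le2\|\Delta_0\|^2 .\qquad∎$$

### A.2 Proof of Theorem 3.1

Let $B=1/(\alpha T)+\beta$. It suffices to prove $\mathbb EN(\theta_T)\le C(\sqrt B+\rho^2)$. Since $N$ is bounded, we may assume that $B$ is below a small constant. Then $n=\min\{T,\lfloor c_0/(\alpha\beta)\rfloor\}$ satisfies $n\ge2\ell$ and $1/(\alpha n)\le CB$.

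First, we find a time at which the algorithm moves slowly. Summing (5) gives $\frac1n\sum_{t=T-n}^{T-1}e_t\le CB$. Averaging Lemma A.4 over $t\in[T-n,T-\ell]$, we obtain a deterministic $t$ in this range with
$$\mathbb E\|\theta_{t+\ell}-\theta_t\|^2\le CB.$$

Second, we carry this forward to time $T$. Start two runs at $\theta_t$ and $\theta_{t+\ell}$, and give both the same $T-\ell-t$ fresh samples. The iterates form a time-homogeneous Markov chain, so the two endpoints have the laws of $\theta_{T-\ell}$ and $\theta_T$. By Lemma A.5 their expected distance is at most $C\sqrt B$. The function $\|\cdot-\theta^\dagger\|^2$ is Lipschitz on $\Theta$, and therefore
$$\mathbb E\|\theta_{T-\ell}-\theta^\dagger\|^2-\mathbb E\|\theta_T-\theta^\dagger\|^2\le C\sqrt B .$$

Finally, (5) now gives $\alpha\sum_{i=T-\ell}^{T-1}e_i\le C\sqrt B$. Some $i$ in this window has $e_i\le C\sqrt B$, and Lemma A.4 gives $\mathbb E\|\theta_T-\theta_i\|^2\le C\sqrt B$. By Lemmas A.1 and A.3,
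$$N(\theta_T)\le C\big(\|\theta_T-\theta_i\|^2+\mathcal E(\theta_i)+\rho^2\big).$$
Taking expectations completes the proof. ∎

## B Proofs of the Lower Bounds

In this appendix $t$ is continuous time, $x^{(i)}$ is an iterate, and $|\cdot|$ is the Euclidean norm.

### B.1 Useful Lemmas

Both examples are built in a low-dimensional model. Given $a,x_*\in\mathbb R^{d'}$ and a radius $\bar\omega$, set
$$R=\frac{\omega}{\bar\omega},\qquad h=\frac R{\sqrt m},\qquad z=x-x_*,\qquad U(s,x)=\frac1h\,\sigma\big((a+hz)\cdot s\big).$$

**Lemma B.1.** *Let $w=a-hx_*\ne0$, and suppose $d\ge m+d'$ and $d\ge(|w|+2)^2m$. Take a problem with states in $\mathbb R^{d'}$ and value function $U^*$. Let $x^{(i)}$ be projected TD for $U$ on the ball $|x|\le\bar\omega$, started at $0$. There is a linear isometry $E:\mathbb R^{d'}\to\mathbb R^d$ such that, on the problem with states $Es$ and value function $RU^*$, projected Neural TD satisfies*
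$$V(Es,\theta_i)=R\,U(s,x^{(i)})$$
*along every sample path. Moreover, if $|x_*|^2+|v|^2\le\bar\omega^2$, some network in $\Theta$ represents $RU_v$, where*
$$U_v(s)=\tfrac12\big[U(s,x_*+v)+U(s,x_*-v)\big].$$

*Proof.* Let $\mathbf W$ be the initial weight matrix. The least-norm solution of $\mathbf W\mathbf y=|w|b$ has norm at most $|w|\sqrt m/(\sqrt d-2\sqrt m)\le1$. Add a vector in $\ker\mathbf W$ to make it a unit vector, and let $E$ send $w/|w|$ to the result. Since $\dim\ker\mathbf W\ge d'$, we can complete $E$ to an isometry that sends $w^\perp$ into $\ker\mathbf W$. Then $\theta_0^r\cdot Es=b_r\,w\cdot s$.

Consider the parameters $\theta^r=\theta_0^r+b_rhEx$. They satisfy
$$\|\theta-\theta_0\|=R|x|,\qquad V(Es,\theta)=RU(s,x),\qquad\nabla_{\theta^r}V=m^{-1/2}b_rE\,\nabla_xU .$$
The TD error of $V$ is $R$ times that of $U$. So the update and the projection preserve this form, and they act on $x$ as projected TD for $U$.

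For the last claim, use $x_*+v$ for half of the neurons and $x_*-v$ for the others. The squared distance from $\theta_0$ is $R^2(|x_*|^2+|v|^2)$. ∎

Each of our chains is a disjoint union of directed cycles. A cycle $\mathcal C$ has a mass $\mu_{\mathcal C}$, spread evenly over its states, and unused mass goes to a loop at the state $0$. With probability $\gamma$ the chain moves to the successor $s^+$ of its state. Otherwise it restarts from $\mu$. This chain is irreducible and aperiodic, with stationary distribution $\mu$. We prescribe $U^*$ by choosing the rewards $(I-\gamma P)U^*$.

Let $u=U(\cdot,x)-U^*$, which will be $O(1)$ on the ball. The mean update is
$$F(x)=\sum_{\mathcal C}\frac{\mu_{\mathcal C}}{|\mathcal C|}\sum_{s\in\mathcal C}\big(u(s^+)-u(s)\big)\nabla_xU(s,x)+O(1-\gamma). \tag{6}$$
In particular, a two-cycle $\{s,s'\}$ contributes
$$-\tfrac12\mu_{\mathcal C}\,\big(u(s)-u(s')\big)\,\nabla_x\big(U(s,x)-U(s',x)\big). \tag{7}$$

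Let $\mathbf e_0,\mathbf e_1,\mathbf f_1,\dots,\mathbf e_k,\mathbf f_k$ be orthonormal and orthogonal to $a$. Write $z_0=z\cdot\mathbf e_0$ and $z_j=(p_j,q_j)=(z\cdot\mathbf e_j,\,z\cdot\mathbf f_j)$, and let $J(p,q)=(-q,p)$. Both examples use two kinds of cycle.

- *Ring $j$* visits $\cos(2\pi i/n)\mathbf e_j-\sin(2\pi i/n)\mathbf f_j$ for $i=1,\dots,n$, where $n\ge4$ is even. Its frequency is $\Omega_j=\frac12\mu_{\mathcal C}\sigma'(0)^2\sin(2\pi/n)$, and its damping is $\Gamma_j=\Omega_j\tan(\pi/n)$.
- The *probe* is the two-cycle $\{\mathbf e_0,-\mathbf e_0\}$. Its rate is $\Omega_0=2\mu_{\mathcal C}\sigma'(0)^2$.

**Lemma B.2.** *Suppose $U^*=U_v$ on these cycles, with $v\perp\mathbf e_0$ and $|v|,|z|=O(1)$. Then ring $j$ contributes $\Omega_jJz_j-\Gamma_jz_j+O(\Omega_jh^2)$ to (6), within its own plane. The probe contributes $-\Omega_0z_0(1+O(h^2))\mathbf e_0$. If $h$ and $1-\gamma$ are small, then*
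$$\mathcal N(u)\ge\tfrac12\Omega_0z_0^2. \tag{8}$$

*Proof.* On the ring, $\nabla_xU=(\sigma'(0)+h\sigma''(0)\,z\cdot s+O(h^2))\,s$. Also
$$u(s)=\sigma'(0)\,z\cdot s+\tfrac h2\sigma''(0)\big[(z\cdot s)^2-(v\cdot s)^2\big]$$
up to a remainder that is $O(h^2)$-Lipschitz in $s$. In (6), the terms of order $h$ are odd under $(s,s^+)\mapsto(-s,-s^+)$, so they cancel. The higher terms are $O(\mu_{\mathcal C}h^2/n)=O(\Omega_jh^2)$. The leading term follows from
$$\frac1n\sum_ss(s^+-s)^T=\tfrac12\big[\sin(2\pi/n)J-(1-\cos(2\pi/n))I\big].$$

For the probe, $u(\mathbf e_0)-u(-\mathbf e_0)=2\sigma'(0)z_0(1+O(h^2))$, and its derivative in $z_0$ is $2\sigma'(0)(1+O(h^2))$. Apply (7). Keeping only the two probe transitions in the Dirichlet semi-norm gives $\mathcal N(u)\ge\gamma^2\Omega_0z_0^2(1+O(h^2))$. ∎

For small steps, the iterates follow the projected flow
$$\dot x=F(x)-\lambda(t)x,\qquad|x|\le\bar\omega,\qquad\lambda\ge0,\qquad\lambda=0\ \text{ when }|x|<\bar\omega. \tag{9}$$
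For Lipschitz $F$, this has a unique absolutely continuous solution from each starting point. The solution depends continuously on that point, and $\lambda$ is bounded (Brézis, 1973). We call a time with $|x|=\bar\omega$ a *contact*.

**Lemma B.3.** *Fix a problem, a horizon $\tau$ and a tolerance $\varepsilon>0$. There are $c,C>0$ such that, from any common starting point and for all small $\alpha$,*
$$\Pr\Big(\max_{\alpha i\le\tau}|x^{(i)}-x(\alpha i)|>\varepsilon\Big)\le Ce^{-c/\alpha}.$$

*Proof.* Write
$$x^{(i+1)}=x^{(i)}+\alpha F(x^{(i)})+(Z_{i+1}-Z_i)-\alpha\mathbf n_i .$$
Here $Z$ is a martingale with $Z_0=0$ and increments $O(\alpha)$, and $\mathbf n_i$ is a bounded vector in the normal cone at $x^{(i+1)}$. Let $\iota=\alpha+\max_{\alpha i\le\tau}|Z_i|$, and suppose $\iota\le1$.

Let $Y(t)$ interpolate $x^{(i)}-Z_i$ linearly between the times $\alpha i$. On the $i$th interval, $\dot Y=F(x^{(i)})-\mathbf n_i$, and $Y$ is within $O(\iota)$ of both $x^{(i)}$ and $x^{(i+1)}$. Convexity of the ball gives $\langle x^{(i+1)}-x(t),\,\mathbf n_i-\lambda x(t)\rangle\ge0$. Hence
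$$\tfrac d{dt}|Y-x|^2\le C|Y-x|^2+C\iota .$$
By Grönwall's inequality, $|x^{(i)}-x(\alpha i)|^2\le C\iota$. The maximal Azuma–Hoeffding inequality, applied to each coordinate of $Z$, finishes the proof. ∎

### B.2 Construction for Theorem 3.2

Fix $k\ge6$ with $21/(2k+7)\le\eta$. In this subsection and the next, constants depend only on $\sigma,\omega,k$, and $m$ is large. Put $\bar\epsilon=\max\{\epsilon,m^{-1/2}\}$ and
$$\nu=\big(m^{-3/2}/\bar\epsilon\big)^{1/(2k+7)},\qquad\zeta=\nu^3,\qquad\Omega_j=\frac{\nu^{\,j-k-3}}m\quad(1\le j\le k).$$
Then $m^{-3/2}\le\nu^{2k+7}\le m^{-1}$, so $\nu\to0$ as $m\to\infty$. We will use the relations
$$\Omega_{j+1}=\nu\Omega_j,\qquad\Omega_k=\frac1{\zeta m},\qquad\Omega_1^2=\zeta\bar\epsilon\,m^{-1/2},\qquad\Omega_1\le m^{-1/4}\le\zeta. \tag{10}$$

Add one more basis vector $\mathbf e_y$, with coordinate $y$, so that $d'=2k+2$. With $K=100k$, set
$$a=2\xi\,\mathbf e_y,\qquad x_*=\mathbf e_0+\sum_{j=1}^k\mathbf e_j,\qquad v=\frac{\sqrt3}2\sum_{j=1}^k\mathbf e_j,\qquad\bar\omega^2=4k+1-K\nu^2 .$$
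Thus $h$ is of order $m^{-1/2}$. The chain has the following cycles.

1. There are $k$ rings, with frequencies $\Omega_1,\dots,\Omega_k$. Their common length $n$ is the largest even integer below $c/\Omega_1$, where $c$ is small enough that their total mass is at most $1/4$.
2. There is a probe with rate $\Omega_0=\Omega_1$. Its mass tends to zero.
3. For each $j$ there is a *pump*, which will sustain the rotation. It is the two-cycle of mass $1/(4k)$ on $s_j=\frac12\mathbf e_y+\frac12\mathbf e_j$ and $s_j'=\frac12\mathbf e_y+\frac14\mathbf e_j$.
4. There is an *anchor*, which will keep $y$ near zero. It is a two-cycle $\{c_1\mathbf e_y,c_2\mathbf e_y\}$ of mass $1/4$. We take $c_1<\frac12<c_2$ close to $\frac12$ with $\sigma(2\xi c_1)=\sigma(2\xi c_2)$. Such points exist because $\xi$ is a nondegenerate extremum, and $\sigma'$ has opposite signs at them.

Let $A=\frac3{16}\sigma''(\xi)$. Define
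$$U^*=U_v+\sum_{j=1}^k\epsilon_j\mathbf 1_{\{s_j\}},\qquad\epsilon_j=\begin{cases}16k\Gamma_j/(hA)&\text{if }\epsilon\ge m^{-1/2},\\0&\text{otherwise.}\end{cases}$$
Since $\Gamma_j=O(\Omega_j\Omega_1)$, (10) gives $|\epsilon_j|=O(\zeta\epsilon)$. Also $|x_*|^2+|v|^2=1+7k/4<\bar\omega^2$. By Lemma B.1, the embedded problem is $\epsilon$-approximable.

On each cycle, $U^*$ is constant up to $O(\zeta)$, and everywhere $|U^*|=O(\sqrt m)$. As $1-\gamma=m^{-2}$, the rewards are $O(\zeta)$ and $\varsigma^2=O(1/m)$. Both are at most one.

The next lemma shows that each plane carries an oscillator that is attracted to the unit circle.

**Lemma B.4.** *Let $\kappa=h^2A^2/(16k)$, which is of order $1/m$. For $|x|\le\bar\omega$ and $|y|\le2h$, the components of $F$ satisfy*
$$F_0=-\Omega_1z_0(1+O(h^2))+O(m^{-2}),\qquad F_y=-c_*y+O(\zeta h),\qquad F_j=\Omega_j\big(Jz_j+O(\zeta)\big), \tag{11}$$
*where $c_*>0$ is a constant. There are functions $W_j(z_j)$, equal to $|z_j|^2+O(\zeta)$ in the $C^1$ norm, such that*
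$$\nabla W_j\cdot F_j=\tfrac34\kappa\,W_j(1-W_j)+O(\zeta\kappa). \tag{12}$$

*Proof.* The formula for $F_0$ comes from Lemma B.2. For pump $j$, we have $a\cdot s_j=a\cdot s_j'=\xi$ and $\sigma'(\xi)=0$. Taylor expansion with $|y|\le2h$ gives
$$u(s_j)-u(s_j')=\tfrac12hA\big(p_j^2-\tfrac34\big)-\epsilon_j+O(h^2).$$
The derivative of this difference is $hAp_j+O(h^2)$ in $p_j$, is $O(h)$ in $y$, and is zero in the other coordinates. By (7), the pump contributes $O(\zeta h)$ to $F_y$, and it contributes
$$\kappa\big(\tfrac34-p_j^2\big)p_j+\frac{hA\epsilon_j}{8k}\,p_j+O(\zeta h^2)$$
in the direction $\mathbf e_j$. The middle term equals $2\Gamma_jp_j$ if $\epsilon\ge m^{-1/2}$. Otherwise $\Gamma_j=O(\zeta\kappa)$, so it equals $2\Gamma_jp_j+O(\zeta\kappa)$.

By (7), the anchor contributes $-c_*y(1+O(h))$ to $F_y$, where
$$c_*=\tfrac18\big[c_1\sigma'(2\xi c_1)-c_2\sigma'(2\xi c_2)\big]^2>0.$$

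Adding ring $j$ to its pump, and dropping the index $j$ on the right,
$$F_j=\Omega\,(-q,p)+\Gamma\,(p,-q)+\kappa\big((\tfrac34-p^2)p,\ 0\big)+O(\zeta\kappa).$$
Both $\Gamma/\Omega$ and $\kappa/\Omega$ are $O(\zeta)$, which completes (11). Now put
$$W_j=p^2+q^2-\frac{2\Gamma}\Omega\,pq-\frac\kappa\Omega\,Y,\qquad Y=\tfrac14pq\,(3-5p^2-3q^2).$$
The quadratic $p^2+q^2-(2\Gamma/\Omega)pq$ is exactly conserved by the linear field $\Omega(-q,p)+\Gamma(p,-q)$. Direct differentiation gives
$$(-q\,\partial_p+p\,\partial_q)Y=2\big(\tfrac34-p^2\big)p^2-\tfrac34|z_j|^2(1-|z_j|^2).$$
Hence $\nabla W_j\cdot F_j=\frac34\kappa|z_j|^2(1-|z_j|^2)+O(\zeta\kappa)$, which is (12). ∎

Let $\mathcal K$ be the set of points in the ball with
$$|y|\le h,\qquad-2\le z_0\le\zeta,\qquad1-K\nu^2\le W_j\le1+C_1\zeta\quad(1\le j\le k).$$
The constant $C_1$ is chosen so large that (12) is negative when $W_j=1+C_1\zeta$. The set $\mathcal K$ is compact and contains the starting point $x=0$. Let $\varphi_j$ be the polar angle of $z_j$. In $\mathcal K$, (9) and (11) give
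$$\dot\varphi_j=\Omega_j(1+O(\zeta))+O(\lambda). \tag{13}$$

**Lemma B.5.** *At a contact in $\mathcal K$, every $\varphi_j$ is within $2\sqrt K\,\nu$ of $0$ modulo $2\pi$. A trajectory that starts in $\mathcal K$ lies, at all positive times, in the interior of $\mathcal K$ relative to the ball.*

*Proof.* We have
$$|x|^2=(1+z_0)^2+y^2+\sum_j|\mathbf e_j+z_j|^2 .$$
In $\mathcal K$, the first two terms sum to at most $1+O(\zeta)$, and $|z_j|\le1+O(\zeta)$. A contact therefore forces $|\mathbf e_j+z_j|^2\ge4-K\nu^2-O(\zeta)$ for every $j$. The identity $|z_j-\mathbf e_j|^2+|z_j+\mathbf e_j|^2=2+2|z_j|^2$ then gives
$$|z_j-\mathbf e_j|^2\le2K\nu^2,\qquad W_j\ge1-\tfrac23K\nu^2. \tag{14}$$
This proves the first claim.

For the second, we check that the flow points strictly inward near each face of $\mathcal K$. For the faces in $y$ and $z_0$ this follows from (11), since the term $-\lambda x$ also points inward. Near $W_j=1-K\nu^2$ there is no contact, by (14), and (12) is positive. Near $W_j=1+C_1\zeta$, (12) is negative. At a contact the projection adds $-\lambda\nabla W_j\cdot(\mathbf e_j+z_j)=-\lambda(4+O(\nu))\le0$. So no face can be crossed, or reached from inside. ∎

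The main step is to show that the probe cannot stay converged.

**Lemma B.6.** *There is a constant $C_2$ such that, with $\tau_0=C_2m$, every trajectory starting in $\mathcal K$ has $|z_0(t)|>\nu^6$ for some $t\in[0,\tau_0]$.*

*Proof.* Choose $C_2$ so that $K\exp(-3\kappa\tau_0/8)\le1/2$. Suppose that $|z_0|\le\nu^6$ throughout $[0,\tau_0]$. For closed intervals $I\subseteq[0,\tau_0]$, write $\Lambda(I)=\int_I\lambda$.

First, we show by induction on $j$ that
$$\Lambda(I)=O(\nu^6)\qquad\text{whenever }|I|\le1/\Omega_j. \tag{15}$$
The probe equation reads $\lambda(1+z_0)=-\dot z_0+O(\Omega_1\nu^6)$, because $\Omega_1\nu^6\ge1/m$. Integrating proves the case $j=1$.

Now let $|I|\le1/\Omega_{j+1}$. If $I$ has no contact, then $\Lambda(I)=0$. Otherwise let $t'$ be its first contact, and put $t''=t'+6\sqrt K/\Omega_j$. The induction hypothesis gives $\Lambda(I\cap[t',t''])=O(\nu^6)$, so we are done unless $t''\in I$. In that case, by (13), $\varphi_{j+1}$ advances by $(6+o(1))\sqrt K\nu$ between $t'$ and $t''$. Hence
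$$\varphi_{j+1}(t'')\in[3\sqrt K\nu,\ 9\sqrt K\nu]\pmod{2\pi}.$$
Until the next contact, this angle increases at rate at most $2\Omega_{j+1}$. Within $I$ it therefore stays in $[3\sqrt K\nu,\,3]$, where Lemma B.5 excludes a contact. This proves (15).

Second, we show that the oscillators regain their amplitude. By (15) with $j=k$,
$$\Lambda([0,\tau_0])=O(\nu^6\tau_0\Omega_k)=O(\zeta).$$
In $\mathcal K$ we have $(1-W_j)^2=O(\zeta)$, so (12) gives
$$\tfrac d{dt}(1-W_j)=-\tfrac34\kappa(1-W_j)+O(\zeta\kappa+\lambda).$$
For $t\in[\tau_0/2,\tau_0]$ it follows that $1-W_j\le\nu^2/2+O(\zeta)$, and so $|z_j|^2\ge1-\nu^2$.

Finally, we find a time at which all the oscillators align. By (13) and (15), $\varphi_j$ completes a full turn in any interval of length $7/\Omega_j$. Set $t_{k+1}=\tau_0/2$. For $j=k,\dots,1$, choose $t_j\in[t_{j+1},\,t_{j+1}+7/\Omega_j]$ with $\varphi_j(t_j)=0$ modulo $2\pi$. These times are below $\tau_0$, since $1/\Omega_k=\zeta m$.

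We have $0\le t_1-t_j\le8\nu/\Omega_j$, so $\varphi_j(t_1)$ is within $9\nu$ of $0$ for every $j$. At time $t_1$,
$$|\mathbf e_j+z_j|^2=(1+|z_j|)^2-2|z_j|(1-\cos\varphi_j)\ge4-85\nu^2 .$$
Thus $|x(t_1)|^2\ge4k+1-85k\nu^2-2\nu^6>\bar\omega^2$, a contradiction. ∎

### B.3 Proof of Theorem 3.2

Whenever $|z_0|\ge\nu^6/2$, (8) and (10) give
$$N(\theta)\ge\tfrac18R^2\Omega_1\nu^{12}=\tfrac18R^2\nu^{13.5}\,\bar\epsilon^{1/2}m^{-1/4}\ge\Xi. \tag{16}$$
The last step holds for large $m$, because $\nu^{13.5}\ge m^{-20.25/(2k+7)}$ and $\eta\ge21/(2k+7)$.

By Lemmas B.5 and B.6, the flow from $0$ has $|z_0(t)|>\nu^6$ at arbitrarily large times $t$. At each such time, Lemma B.3 and the boundedness of $N$ show that $\mathbb EN(\theta_{\lfloor t/\alpha\rfloor})$ converges to the error of the flow as $\alpha\to0$. This proves (a).

For (b), divide the run into blocks of $\lceil\tau_0/\alpha\rceil$ steps. By Lemma B.5, the images of $\mathcal K$ under the flow at times in $[\tau_0,\tau_0+1]$ form a compact subset of the relative interior of $\mathcal K$. Apply Lemma B.3 with a small fixed tolerance. A block that starts in $\mathcal K$ then ends in $\mathcal K$ and contains an iterate with $|z_0|\ge\nu^6/2$, except with probability $C'e^{-c'\sqrt T}$. Here $c'$ and $C'$ depend on the problem but not on $T$.

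There are at most $\sqrt T$ blocks, and every stretch of $3\tau_0\sqrt T$ iterates contains a whole block. A union bound and (16) prove (b). ∎

**Remark B.1.** The dynamical argument uses only three facts about the pumps and the anchor, all at $z=0$. The two states of a pump have equal gradients $\nabla_xU$. They have different second derivatives in $p_j$. The two anchor states have different gradients.

These facts can be arranged for $\sigma=\tanh$. Choose $0<\xi_1<\xi_2$ on opposite sides of the maximum of $f(\xi)=\xi\sigma'(\xi)$, with $f(\xi_1)=f(\xi_2)$. Take $a=2\xi_2\mathbf e_y$, the pump states $\frac{\xi_i}{2\xi_2}(\mathbf e_y+\mathbf e_j)$ for $i=1,2$, and the anchor $\{\pm\mathbf e_y\}$. The pump gradients agree, and
$$A=\frac{\xi_1f'(\xi_1)-\xi_2f'(\xi_2)}{4\xi_2^2}>0.$$
The proof is otherwise unchanged, except that the rewards are now $O(\sqrt m)$.

### B.4 Proof of Theorem 3.3

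Here we need a single contact, just before step $T$, so rings and a probe suffice. Constants depend only on $\sigma$ and $\omega$. Put $k=\lceil288\log\tau\rceil$ and $Q=\lfloor c_3\sqrt{\tau/k}\rfloor$. The small constant $c_3$ is chosen first, and the constants $c,C$ of the theorem afterward.

First, we choose frequencies that align only at the end. We claim that there are odd integers $\ell_1,\dots,\ell_k\in[1,2Q]$ with
$$X(\phi):=\frac1k\sum_j\cos(\ell_j\phi)\ge-\frac12\qquad\text{for }0\le\phi\le\pi-\frac\pi{2Q}.$$
Draw them independently and uniformly. Then $\mathbb EX(\phi)=\sin(2Q\phi)/(2Q\sin\phi)$. This is nonnegative up to $\pi/(2Q)$, and at least $-1/3$ on the rest of the range when $Q\ge3$. At a given $\phi$, Hoeffding's inequality bounds the probability of $X<-5/12$ by $e^{-k/288}\le1/\tau$. Since $X$ is $2Q$-Lipschitz, a union bound over a grid of $O(Q)$ points proves the claim. Note that $X(\pi)=-1$.

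Take
$$a=v=0,\qquad U^*=0,\qquad x_*=\mathbf e_0+k^{-1/2}\sum_j\mathbf e_j,\qquad\bar\omega^2=9/2 .$$
The rewards vanish, and $\epsilon=0$ because $|x_*|^2=2$. Use rings with $\Omega_j=\pi\ell_j/\tau$ and an even length $n$ within $2$ of $\sqrt{\tau/k}$, and a probe with $\Omega_0=Q/\tau$. The total mass used is $O(kQn/\tau)=O(c_3)$. Also $\tau\Gamma_j=O(Q/n)=O(c_3)$.

By Lemma B.2, $z+\alpha F(x)=Mz+O(\alpha(h^2+1-\gamma))$ for a linear map $M$. This map multiplies the probe coordinate by $1-\alpha\Omega_0$, and multiplies plane $j$ by the complex number $M_j=1+\alpha(\mathrm i\Omega_j-\Gamma_j)$. For small $\alpha$, $M_j$ is a convex combination of $1$ and $e^{2\pi\mathrm i/n}$, so $\|M\|\le1$. For $i\le T$,
$$|M_j^i-e^{\mathrm i\pi\ell_ji/T}|\le T\,|M_j-e^{\mathrm i\alpha\Omega_j}|\le\tau\Gamma_j+T\alpha^2\Omega_j^2=O(c_3).$$
The linear trajectory $\bar x^{(i)}=(I-M^i)x_*$ therefore satisfies
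$$|\bar x^{(i)}|^2=\big(1-(1-\alpha\Omega_0)^i\big)^2+2-2X(\pi i/T)+O(c_3).$$
Call the indices $i>T-T/(2Q)$ *late*. For small $c_3$ and large $\tau$, we have $|\bar x^{(i)}|\le2.01$ when $i$ is not late, and $|\bar x^{(T)}|\ge2.23$. At late indices, the probe coordinate of $\bar x^{(i)}$ lies in $[0.999,1]$.

Second, we control the noise. Write the update as $x^{(i+1)}=x^{(i)}+\alpha g_i-\lambda_{i+1}x^{(i+1)}$, where $\lambda_{i+1}\ge0$ accounts for the projection. Unrolling gives
$$x^{(i)}=\bar x^{(i)}+Z_i+O\big(\tau(h^2+1-\gamma)\big)-\sum_{l\le i}\lambda_lM^{i-l}x^{(l)}, \tag{17}$$
where $Z_0=0$ and $Z_{i+1}=MZ_i+\alpha(g_i-F(x^{(i)}))$.

Let $u_i=U(\cdot,x^{(i)})$. Since the rewards vanish, Lemma A.1 gives $\mathbb E_i|g_i|^2\le C\mathcal N(u_i)$. Since $\nabla_xU\cdot z=u+O(h)$, it also gives $\langle z,F\rangle\le-\mathcal N(u)+Ch\sqrt{\mathcal N(u)}$. For small $\alpha$, therefore,
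$$\mathbb E_i|z^{(i+1)}|^2\le|z^{(i)}|^2-\alpha\mathcal N(u_i)+C\alpha h^2 .$$
Summing, and using $\tau h^2=O(1)$, we obtain $\alpha^2\sum_{i<T}\mathbb E|g_i|^2=O(\alpha)$.

The process $|Z_i|^2-\alpha^2\sum_{l<i}\mathbb E_l|g_l|^2$ is a supermartingale. Stopping it when $|Z_i|$ first exceeds $10^{-4}$ shows that this happens by time $T$ with probability $O(\alpha)$. Under the hypotheses of the theorem, with probability at least $1/2$ the two middle terms of (17) have total norm at most $10^{-3}$ for all $i\le T$. We work on this event.

Finally, we follow the projection. Since $2.12<\bar\omega<2.13$, induction in (17) shows that $\lambda_i=0$ unless $i$ is late. At $i=T$, (17) gives $\bar\omega\ge2.229-\bar\omega\sum_l\lambda_l$, so $\sum_l\lambda_l\ge1/25$.

The displacement of the probe caused by the projection is
$$\Pi_i=\sum_{l\le i}\lambda_l(1-\alpha\Omega_0)^{i-l}\,x^{(l)}\cdot\mathbf e_0 .$$
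For late $l$ we have $(1-\alpha\Omega_0)^{T-l}\ge1/2$. If $x^{(l)}\cdot\mathbf e_0\ge1/2$ at every late index, then $\Pi_T\ge1/100$. Otherwise let $i$ be the last late index at which this fails. Then (17) gives $\Pi_i\ge0.49$. All later terms of the sum are nonnegative, so $\Pi_T\ge\Pi_i/2$.

In both cases $|z_0^{(T)}|\ge1/100-1/1000$. By (8) and Lemma B.1,
$$\mathbb E\,N(\theta_T)\ge c\,\Omega_0=\frac{cQ}\tau\ge\frac{c'}{\sqrt{\tau\log\tau}} .\qquad∎$$
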